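# Exact Polyhedral Approximation and Parametric Search with Arbitrarily Many Low-Dimensional Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact minimization, over a subspace, of a sum of convex functions that may each have exponentially many pieces. For polyhedral functions we give a polyhedral approximation method whose iteration bound is a sum of terms, one per component, none of which depends on the subspace. This extends Megiddo's parametric search from problems of bounded dimension to problems whose *components* have bounded dimension. If each component, or its conjugate, can be differentiated by an algorithm that is affine in its argument, the problem reduces in strongly polynomial time to explicit linear programming. One application is to Dantzig-Wolfe relaxations with any number of linking constraints, provided each block enters them through a matrix of bounded rank. For scalar components a simpler method preserves network structure. It gives strongly polynomial flow algorithms for piecewise linear or quadratic costs specified by affine algorithms. For $m$ sorted tables of $K$ pieces it takes $O(m\log K)$ iterations. For large $K$ this is optimal among deterministic methods that read a bounded number of entries of each table per iteration.

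## 1. INTRODUCTION

This paper concerns the exact solution of the extended monotropic program

$$\begin{aligned}&\text{minimize}\quad \sum_{i=1}^m f_i(x_i)\\ &\text{subject to}\quad x=(x_1,\dots,x_m)\in S.\end{aligned}\tag{1.1}$$

Here $S$ is a subspace, and the components $f_i:\Re^{n_i}\mapsto(-\infty,\infty]$ are closed, proper, and convex. The case $n_i=1$ is monotropic programming [Roc84], which includes convex network flows.

The generalized polyhedral approximation (GPA) algorithm of Bertsekas and Yu [BeY11] keeps a separate inner or outer linearization of each component. It refines them by differentiating $f_i$, or its conjugate $f_i^\star$, at the current approximate solution. For polyhedral components, finite termination holds because every iteration discovers a new piece.

The number of pieces is often exponential, for instance when $f_i$ is the value function of a combinatorial subproblem. Moreover, they may all be generated. If the cutting plane method is applied to

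$$f(x)=\max\big\{-x,\ 4(x-1),\ 4^2(x-2),\dots,\ 4^K(x-K)\big\},$$

starting with the first and last pieces, it finds the others one at a time, from right to left.

In one dimension, the remedy is Megiddo's parametric search [Meg79]. Its cost depends on the number of steps needed to *evaluate* the function, and not on the number of pieces or the size of the coefficients. Cohen and Megiddo [CoM93] and Norton, Plotkin, and Tardos [NPT92] extended it to any fixed dimension. Cslovjecsek et al. [CEH21] treated many blocks joined by a few linking constraints. These bounds are exponential in the dimension of the space searched, which for problem (1.1) is that of $S$ or $S^\perp$. They give no polynomial bound even for network flows.

Our purpose is to show that only the dimensions of the individual components need to be bounded. The results are as follows.

(a) *Iteration counts add.* Suppose the components are polyhedral, and the epigraph of $f_i$, considered alone, has a cutting rule of length $M_i$ (Section 3). With a new enlargement step and lexicographic tie-breaking, and given a lower bound on the cost, problem (1.1) is solved exactly within $1+\sum_i(n_i+1)M_i$ iterations, for every $S$ (Prop. 4.1).

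(b) *Parametric search needs only bounded component dimension.* Let $n_i\le d$ for a fixed $d$. Suppose each $f_i$ is polyhedral, and $f_i$ or $f_i^\star$ can be differentiated by an affine algorithm (Section 2). Then problem (1.1) and its dual reduce in strongly polynomial time to explicit linear programming (Prop. 5.1). This covers Dantzig-Wolfe relaxations whose blocks are bounded integer sets given by optimization oracles, when each block's linking matrix has bounded rank (Prop. 6.1).

(c) *Scalar components need one new break point per iteration.* Suppose they are piecewise linear or quadratic, with known domains, and an affine algorithm identifies a piece of the $i$th with $T_i$ comparisons. Then $1+2\sum_iT_i$ iterations suffice, with any mixture of inner and outer linearization and any tie-breaking (Prop. 5.2). For networks this yields strongly polynomial algorithms (Prop. 6.2). For large sorted tables the iteration bound is optimal, in the sense of Prop. 5.3.

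Other polynomial methods for implicitly given problems depend on the numerical data. The ellipsoid method [GLS88] depends on encoding lengths. The methods of [HoS90] and [DJL22] depend on the accuracy, and the former also on subdeterminants. The exact methods of [FrT87] and [DVZ22] depend on the encoding length or conditioning of the constraint normals. For one linear constraint and sorted tables, selection [FrJ82] gives a bound logarithmic in the number of pieces. We know of no earlier bound of type (b) or (c) for general $S$.

A strongly polynomial algorithm for explicit linear programming has recently been announced (see the bibliography of [Fea26]). We do not use it. Any such algorithm makes (b) strongly polynomial outright. It does not replace (b), since problem (1.1) written out in full may have exponential size.

We borrow three ideas. Prop. 3.1 is a sequential form of the recursion in [CoM93] and [NPT92]. The fact that every nonoptimal iterate violates one of a few fixed constraints underlies Clarkson's algorithms [Cla95]. The length of a cutting rule is a mistake bound in the sense of [Lit88], and copies of a learner are run on many subsequences in [BPS09].

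Section 2 reviews duality and describes the computational model, and Section 3 treats a single component. Section 4 gives the algorithm, Section 5 analyzes its complexity, and Section 6 discusses special cases.

## 2. DUALITY AND AFFINE ALGORITHMS

The dual of problem (1.1) is to minimize $\sum_if_i^\star(\lambda_i)$ over $\lambda\in S^\perp$. We call $(x,\lambda)$ an *optimal pair* if

$$x\in S,\qquad \lambda\in S^\perp,\qquad \lambda_i\in\partial f_i(x_i),\quad i=1,\dots,m.\tag{2.1}$$

Equivalently, $x$ and $\lambda$ solve the two problems with no duality gap [BeY11]. If all components are polyhedral, or more generally piecewise linear-quadratic, an optimal pair exists exactly when the optimal value is finite ([RoW98], Theorem 11.42).

A polyhedral function is *explicit* if its epigraph is given as the projection of a listed system of linear inequalities. Its conjugate is then explicit too, by linear programming duality. Let $N$ be $\sum_i n_i$ plus the number of entries in the descriptions of $S$ and of the explicit components. A prime denotes transposition.

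The other components are given by algorithms of the kind used in parametric search. An *affine algorithm* is a deterministic algorithm with input $w\in\Re^d$ in which quantities depending on $w$ are only added, multiplied by constants, and tested for sign. A test has outcome $-$, $0$, or $+$. A *constant* is a quantity that depends on $w$ only through the outcomes of earlier tests. Any computation is allowed on constants, and the output consists of constants. The *depth* $T$ bounds the number of tests in a run, and the *time* $\tau\ge T$ bounds the number of operations.

Every tested quantity is an affine function of $w$ whose coefficients can be tracked. The algorithm can therefore be run without knowing $w$, provided the outcomes are supplied. The inputs that produce a given sequence of outcomes form its *cell*, a convex set defined by linear equations and strict inequalities.

A *differentiation algorithm* for a proper polyhedral function $g$ is an affine algorithm that, on input $w$, outputs an affine function $a$ of one of two declared types:

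- type V (value): $a\le g$ everywhere, and $a(w)=g(w)$;
- type F (feasibility): $a\le0$ on $\mathrm{dom}(g)$, and $a(w)>0$.

For an indicator function, this is a separation algorithm. For real-valued $g$, an affine algorithm that merely evaluates $g$ is enough. We run it at $w+(\delta,\delta^2,\dots,\delta^d)$ for infinitesimal $\delta>0$. The resulting cell is open, so the affine function computed on it is of type V.

Throughout, the degree of a polynomial bound may depend on $d$. In fixed dimension, polynomially many operations suffice to decide whether a system of strict and weak linear inequalities is feasible, and to list points and directions that generate a polyhedron. Fourier-Motzkin elimination and enumeration of subsystems will do.

We call a method *strongly polynomial* if two conditions hold. Its number of arithmetic operations and comparisons is polynomial in $N$ and $\tau$. In addition, if the data, constants, and tracked coefficients in all runs are rationals of encoding length at most $b$, every number computed has length polynomial in $N$, $\tau$, and $b$.

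## 3. CUTTING RULES AND CONJUGACY

Let $E$ be a nonempty polyhedron. A *cut* is a linear inequality valid for $E$. A *cutting rule* for $E$ is a deterministic procedure that receives points $\xi^1,\xi^2,\dots$ one at a time, and answers each with a finite, possibly empty, list of cuts. The sequence is *admissible* if each point satisfies all the cuts returned for earlier points.

The rule has *length* $M$ if the convex hull of every admissible sequence of $M+1$ points meets $E$. In particular, no cut is violated by all the points of such a sequence.

To build a rule from an affine algorithm, we define the *run of the algorithm on a nonempty convex set* $U\subset\Re^d$. Let $P$ be the cell of the outcomes chosen so far, and let $\phi$ be the next function tested. If $\phi$ vanishes somewhere on $U\cap P$, we choose the outcome $0$. Otherwise $\phi$ has a single sign on the convex set $U\cap P$, and we choose that sign. The set $U\cap P$ stays nonempty, so this is the run of the algorithm on some input. We denote its final cell by $P(U)$.

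**Proposition 3.1:** Consider an affine algorithm of depth $T$ on $\Re^d$. Let $U_1\supset\cdots\supset U_k$ be nonempty convex sets with $U_{j+1}\cap P(U_j)=\emptyset$ for $j<k$. Then

$$k\le M(T,d):=\sum_{r=0}^d\binom Tr\le(T+1)^d.$$

**Proof:** Call an outcome $0$ *proper* if the tested function does not vanish identically on the current cell. A proper zero lowers the dimension of the cell, so a run has at most $d$ of them. Associate with a run the binary string of length $T$ that marks the positions of its proper zeros. There are at most $M(T,d)$ such strings.

The runs on $U_j$ and $U_{j+1}$ differ, because $U_{j+1}$ meets $P(U_{j+1})$ and misses $P(U_j)$. Consider the first test at which they differ. A nonzero outcome for $U_j$ would be inherited by its subset $U_{j+1}$. Hence the outcome is zero for $U_j$ and nonzero for $U_{j+1}$, and the zero is proper. The two strings agree before this position. Thus the strings decrease strictly in lexicographic order as $j$ increases. **Q.E.D.**

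**Proposition 3.2: (A Rule for the Conjugate)** Let $g:\Re^d\mapsto(-\infty,\infty]$ have a differentiation algorithm of depth $T$ and time $\tau$. Then $\mathrm{epi}(g^\star)$ has a cutting rule of length $M(T,d)$. For fixed $d$, its $k$th answer takes a number of operations polynomial in $k$ and $\tau$.

**Proof:** Write the points as $\xi^k=(x^k,t^k)$, and let $U_1=\Re^d$. To answer $\xi^k$, we run the algorithm on $U_k$, obtaining a cell $P_k$ and an output $a_k$.

If $a_k$ is of type F, we return no cut and set

$$U_{k+1}=U_k\cap\{w\mid a_k(w)\le0\}.$$

If $a_k$ is of type V, then $g=a_k$ on $P_k$. The inequalities

$$x'w-a_k(w)\le t,\qquad w\in \mathrm{cl}(P_k),\tag{3.1}$$

are therefore valid for $\mathrm{epi}(g^\star)$. They are equivalent to a finite list, with one inequality for each generating point or direction of $\mathrm{cl}(P_k)$, and we return this list. When the next point arrives, we set

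$$U_{k+1}=U_k\cap\big\{w\mid a_k(w)<w'x^{k+1}-t^{k+1}\big\}.\tag{3.2}$$

Once $U_k$ is empty, all further answers are empty. The work consists of tasks in fixed dimension, so it is polynomial.

For an admissible sequence we have $U_{k+1}\cap P_k=\emptyset$. For type F this holds because $a_k>0$ on $P_k$. For type V it holds because $\xi^{k+1}$ satisfies (3.1). By Prop. 3.1,

$$U_k=\emptyset\quad\text{for some }k\le M(T,d)+1.\tag{3.3}$$

Suppose the convex hull of the first $M(T,d)+1$ points misses $\mathrm{epi}(g^\star)$. By strict separation, all these points violate some cut $w'x-\sigma t\le\beta$, where necessarily $\sigma\ge0$. We may add a small positive multiple of a cut $\bar w'x-t\le g(\bar w)$, with $\bar w\in\mathrm{dom}(g)$, and rescale. So we may assume $\sigma=1$. Then

$$g(w)=g^{\star\star}(w)\le\beta<w'x^j-t^j$$

for each of these points. Hence $w$ lies in all the sets $U_k$ of (3.3), a contradiction. **Q.E.D.**

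The same algorithm also yields a rule for $\mathrm{epi}(g)$. This will allow us to mix primal and dual differentiation freely.

**Proposition 3.3: (A Rule for the Function)** Fix $d$. Under the assumptions of Prop. 3.2, $\mathrm{epi}(g)$ has a cutting rule of length polynomial in $T$. Its $k$th answer takes a number of operations polynomial in $k$ and $\tau$.

**Proof:** Let $E=\mathrm{epi}(g^\star)$. Given $\xi=(x,t)$, feed the constant sequence $\xi,\xi,\dots$ to the rule of Prop. 3.2. Either one of the first $M(T,d)$ answers contains a cut violated by $\xi$, or $\xi\in E$. We show that this separation procedure is an affine algorithm in $\xi$.

Checking a cut at $\xi$ is an affine test. The only other use of $\xi$ is to decide whether $U_k$ meets a given cell $P$. Let $Z$ be the set of $(w,s)$ with $w\in P$, $a_j(w)\le s$ for the earlier outputs of type V, and $a_j(w)\le0$ for those of type F. The description of $Z$ consists of constants, and $U_k$ meets $P$ exactly when $x'w-s>t$ for some $(w,s)\in Z$.

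If $Z$ is nonempty, it may be replaced in this condition by the polyhedron $\mathrm{cl}(Z)$. The condition then says that $x'w-s>t$ at some generating point, or $x'w-s>0$ at some generating direction. These are polynomially many affine tests on $\xi$.

We thus have a differentiation algorithm for the indicator function $\delta_E$ on $\Re^{d+1}$, with depth polynomial in $T$ and time polynomial in $\tau$. Prop. 3.2 gives a rule for $\mathrm{epi}(\delta_E^\star)$. Since $\delta_E^\star(w,-1)=g(w)$, we obtain a rule of the same length for $\mathrm{epi}(g)$ by submitting $(w,-1,s)$ in place of $(w,s)$. **Q.E.D.**

## 4. POLYHEDRAL APPROXIMATION WITH CLUSTERED ENLARGEMENT

Running one cutting rule per component is not enough. A rule is guaranteed to make progress only while all its points violate a common cut. The iterates of a coupled problem approach each epigraph from several sides, and we do not know which of them belong together. We therefore try every grouping that a hyperplane can produce. In bounded dimension there are only polynomially many.

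Let $z$ be a vector with disjoint subvectors $\xi_i\in\Re^{D_i}$, let $Y$ be a convex set, and let $E_i\subset\Re^{D_i}$ be nonempty polyhedra. We seek the lexicographic minimum of

$$F=\{z\in Y\mid \xi_i\in E_i\text{ for all }i\}.\tag{4.1}$$

We assume that whenever finitely many cuts are imposed on $Y$, the resulting set is empty or has a lexicographic minimum.

For a polyhedral problem (1.1) with a known lower bound $v_0$ on the cost, we take

$$z=(v,\rho,\xi_1,\dots,\xi_m),\qquad \xi_i=(x_i,t_i),\qquad E_i=\mathrm{epi}(f_i),$$

$$Y=\Big\{z\ \Big|\ x\in S,\ \ v=\sum_it_i\ge v_0,\ \ \rho\ge\max_i\|\xi_i\|_\infty\Big\}.\tag{4.2}$$

The variable $\rho$ ensures that lexicographic minima exist. The constraints $\xi_i\in E_i$ of explicit components are included in $Y$ and need no rule.

Suppose each remaining $E_i$ has a cutting rule of length $M_i$. Starting with no cuts, iteration $k$ consists of two steps.

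(1) **Approximate problem:** Find the lexicographic minimum $z^k$ of $Y$ subject to the cuts collected so far. Stop if this set is empty.

(2) **Enlargement:** Call $A$ a *cluster* for component $i$ if $k\in A$, $|A|\le M_i$, and
$$A=\{j\le k\mid \xi_i^j\in H\}$$
for some open halfspace $H$. For each $i$ and each cluster $A$, feed the points $\xi_i^j$, $j\in A$, in order, to a fresh copy of the $i$th rule. Collect the cuts returned.

**Proposition 4.1: (Additivity)** By iteration $1+\sum_iD_iM_i$, the algorithm has stopped if $F$ is empty, and its iterate is the lexicographic minimum of $F$ otherwise.

**Proof:** If $F\neq\emptyset$, let $z^*$ be its lexicographic minimum, and let $Y^-$ be the set of points of $Y$ that are lexicographically smaller. If $F=\emptyset$, let $Y^-=Y$. In both cases $Y^-$ is convex and disjoint from $F$. Every iterate lies in $Y^-$ or equals $z^*$, and once it equals $z^*$ it stays there. So it suffices to show that at most $\sum_iD_iM_i$ iterates lie in $Y^-$.

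We first select at most $D_i$ defining inequalities of each $E_i$, called *witnesses*, such that every point of $Y^-$ violates a witness. We treat the components in order, maintaining that the current constraints have no solution in $Y^-$. At step $i$, impose on $Y^-$ the witnesses of earlier components and all constraints of later ones. Let $W$ be the projection of this set on the space of $\xi_i$. Then $W$ is convex and misses $E_i$. By Helly's theorem, some $D_i+1$ or fewer sets, among $W$ and the halfspaces defining $E_i$, have empty intersection. One of them is $W$, since $E_i\ne\emptyset$. The others are the witnesses of component $i$.

We next show that a witness of component $i$ is violated by at most $M_i$ iterates. Otherwise, let $k_1<\dots<k_{M_i+1}$ be the first iterations that violate it. For $r\le M_i$, the set $\{k_1,\dots,k_r\}$ is a cluster at iteration $k_r$, with $H$ the halfspace where the witness fails. The rule's answer to this sequence is collected at that iteration, and all later iterates satisfy it. Since the rule is deterministic, the sequence

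$$\xi_i^{k_1},\dots,\xi_i^{k_{M_i+1}}$$

is admissible. Its convex hull lies in $H$ and so misses $E_i$. This contradicts the definition of $M_i$.

Summing over the witnesses gives the bound. **Q.E.D.**

The witnesses appear only in the proof, and the algorithm never identifies them. The proposition also places no restriction on the dimensions $D_i$. These matter for the cost of the enlargement step, to which we turn next.

## 5. COMPLEXITY ANALYSIS

We denote by $I$ the set of components that are left intact. For $i\notin I$, we denote by $g_i$ whichever of $f_i$ and $f_i^\star$ is given by an algorithm.

### 5.1 Components of Bounded Dimension

**Proposition 5.1: (Parametric Search with Arbitrarily Many Components)** Fix $d$. Let all $f_i$ be polyhedral, with those in $I$ explicit and of any dimension. For $i\notin I$, let $n_i\le d$, and let $g_i$ have a differentiation algorithm of depth at most $T$ and time at most $\tau$.

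Then finding an optimal pair of problem (1.1), or determining that none exists, reduces in strongly polynomial time to explicit linear programming. The reduction makes at most three runs of the algorithm of Section 4. Each run has at most $m\,p_d(T)$ iterations, where the polynomial $p_d$ depends only on $d$.

**Proof:** By Props. 3.2 and 3.3, both $\mathrm{epi}(f_i)$ and $\mathrm{epi}(f_i^\star)$ have rules of length polynomial in $T$, for all $i\notin I$. We continue each run for the number of iterations in Prop. 4.1, unless it stops earlier.

The first run seeks $\lambda\in S^\perp$ and $s_i$ with $(\lambda_i,s_i)\in\mathrm{epi}(f_i^\star)$. It uses the dual version of (4.2) without the variable $v$, so it needs no lower bound. If it fails, there is no optimal pair. Otherwise $v_0=-\sum_is_i$ is a lower bound on the primal cost, by weak duality.

The second run uses (4.2). It finds that the primal is infeasible, or it finds an optimal $x$ and the optimal value $f_{opt}$. In the latter case, the third run solves the dual with the lower bound $-f_{opt}$. The problem is polyhedral, so the two solutions form an optimal pair.

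Consider the work at iteration $k$. A cluster is determined by the signs of the $k$ linear functions $u'\xi_i^j-u_0$ of $(u,u_0)\in\Re^{n_i+2}$. There are $O(k^{d+2})$ such sign patterns. They can be listed by extending the patterns of iteration $k-1$ and testing feasibility in fixed dimension. Hence the enlargement takes polynomially many operations and adds polynomially many cuts. The lexicographic minimum is found with one linear program per coordinate of $z$.

It remains to bound the encoding lengths. The cuts (3.1) are computed from the tests and outputs of a differentiation algorithm by linear algebra in fixed dimension. The same is true of the tests and outputs of the algorithm built in Prop. 3.3. The iterates determine which cuts are generated, but do not enter their coefficients. Thus all cuts have polynomial length, and so do the lexicographic minima subject to them. All other numbers arise from these by computations in fixed dimension. **Q.E.D.**

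If $g_i=f_i^\star$ for all $i\notin I$, with depth $T_i$, the primal run uses only Prop. 3.2. It then takes at most

$$1+\sum_{i\notin I}(n_i+1)(T_i+1)^{n_i}$$

iterations. Apart from the factors $n_i+1$, this is the sum of the bounds of Prop. 3.1 for searching the components separately.

### 5.2 Scalar Components

For scalar components we can dispense with clusters and tie-breaking, and we can allow quadratic pieces. For each $i\notin I$ we assume $n_i=1$ and the following.

(a) We know a compact interval $J_i\subset\mathrm{dom}(g_i)$, on each side of which $g_i$ is either $\infty$ or a known polynomial of degree at most two.

(b) An affine algorithm of depth $T_i$ and time at most $\tau$ outputs, for $w\in J_i$, a polynomial of degree at most two that agrees with $g_i$ at $w$.

If the domain is known and the algorithm works on all of it, we obtain (a) by running the algorithm with $w\to\pm\infty$ at any unbounded end. We obtain the one-sided derivatives $g_i^-(w)$ and $g_i^+(w)$ by running it at $w\mp\delta$ for infinitesimal $\delta>0$. The components in $I$ may be any closed proper convex functions.

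Given an interval $[l,r]\subset J_i$ with $l<r$, run the algorithm with an unspecified input in $(l,r)$. If some tested function changes sign there, the interval is *unresolved*, and the root of the first such function is its *splitting point*. Otherwise $g_i$ equals the output polynomial on $[l,r]$.

We maintain a subdivision of $J_i$, initially $J_i$ alone. Let $\bar g_i$ equal the chord of $g_i$ on each unresolved interval, and $g_i$ elsewhere. This function is explicitly known. It is convex, being the maximum of $g_i$ and the lines through those chords. We replace $f_i$ by the inner approximation $\bar g_i$ if $g_i=f_i$, and by the outer approximation $\bar g_i^\star$ if $g_i=f_i^\star$. For a pair $(x,\lambda)$, we write $(w_i,y_i)=(x_i,\lambda_i)$ in the first case and $(w_i,y_i)=(\lambda_i,x_i)$ in the second.

An iteration finds any optimal pair $(\hat x,\hat\lambda)$ of the approximate problem, so that $\hat y_i\in\partial\bar g_i(\hat w_i)$. An unresolved interval $[l,r]$ of component $i$ is *active* if

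$$l\le\hat w_i\le r,\qquad g_i^+(l)<\hat y_i<g_i^-(r).\tag{5.1}$$

The slope ranges in (5.1) are disjoint, so each component has at most one active interval. We split every active interval at its splitting point. If there is none, we terminate.

**Proposition 5.2: (Scalar Case)** Under assumptions (a) and (b), suppose that problem (1.1) and the approximate problems have optimal pairs. Then the method terminates with an optimal pair of problem (1.1) within $1+2\sum_{i\notin I}T_i$ iterations.

**Proof:** We first show that if component $i\notin I$ has no active interval, then

$$\hat y_i\in\partial g_i(\hat w_i).\tag{5.2}$$

Suppose $\hat y_i>g_i^+(\hat w_i)$; the case $\hat y_i<g_i^-(\hat w_i)$ is symmetric. Since $\bar g_i^+(\hat w_i)\ge\hat y_i$, the functions $\bar g_i$ and $g_i$ differ immediately to the right of $\hat w_i$. So $l\le\hat w_i<r$ for some unresolved interval $[l,r]$. Its chord slope $\sigma$ satisfies

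$$g_i^+(l)\le g_i^+(\hat w_i)<\hat y_i\le\sigma.$$

Hence $g_i$ is not affine on $[l,r]$, which gives $\sigma<g_i^-(r)$. The interval is then active, a contradiction. This proves (5.2), and optimality at termination follows from (2.1).

Now fix an optimal pair $(x^*,\lambda^*)$ of problem (1.1). By orthogonality, at each iteration

$$\sum_{i=1}^m(\hat x_i-x_i^*)'(\hat\lambda_i-\lambda_i^*)=0.\tag{5.3}$$

For $i\notin I$, the $i$th term equals $(\hat w_i-w_i^*)(\hat y_i-y_i^*)$. If $i\in I$, or if $i$ has no active interval, the term is nonnegative by monotonicity of the subdifferential.

If $i$ has an active interval $[l,r]$ that does not contain $w_i^*$, the term is positive. Indeed, $w_i^*<l$ gives $w_i^*<\hat w_i$ and $y_i^*\le g_i^+(l)<\hat y_i$, and the case $w_i^*>r$ is symmetric. By (5.3), every nonterminal iteration therefore splits an interval containing $w_i^*$, for some $i$.

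After a split, the run on either half passes at least one more test. So there are at most $T_i$ generations of unresolved intervals. At most two intervals of a generation contain $w_i^*$, and each is split at most once. The bound follows. **Q.E.D.**

If the intact components are also piecewise linear-quadratic, the approximate problems have optimal pairs exactly when problem (1.1) does. To see this, note that $g_i\le\bar g_i\le g_i+C$ for some constant $C$, and hence $g_i^\star-C\le\bar g_i^\star\le g_i^\star$. The optimal values are therefore all finite or all infinite.

### 5.3 A Lower Bound

Suppose each $g_i$ is real-valued and given by a table of at most $K$ affine pieces, sorted by slope. Binary search is an affine algorithm of depth $\lceil\log_2K\rceil$, and a split reads two adjacent entries. So Prop. 5.2 solves the problem in $O(m\log K)$ rounds of two reads per table.

With $q$ reads per table per round, $2\le q\le K$, we can split an active interval into $\lfloor q/2\rfloor+1$ parts. The same proof then gives $O(m\log K/\log q)$ rounds. We show that this is the right order when $K$ is a sufficiently large polynomial in $m$ and $q$.

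**Proposition 5.3: (Lower Bound)** Let $s,q\ge1$ and $L\ge2$ be integers with $L>qs\log_2L$. There is a subspace of $\Re^{2s}$ and a family of problems on it, each with $2s$ tables of at most $L^2$ pieces and a unique optimal pair, with the following property. Every deterministic method that reads at most $q$ entries of each table per round needs more than $s\lfloor\log_{q+1}L\rfloor$ rounds, in the worst case, to find the optimal pair.

**Proof:** For a finite set $\Theta\subset\Re$, let

$$\psi_\Theta(w)=\max_{\theta\in\Theta}\{\theta w-\theta^2/2\}.$$

This function has one piece for each $\theta$, so reading a piece amounts to reading $\theta$. Its derivative at $w$ is the element of $\Theta$ nearest to $w$, when that element is unique.

Let $W=10L$. For $j=1,\dots,s$, the set $\Theta_j$ consists of $L$ groups of $L$ entries, indexed by $\gamma=0,\dots,L-1$. Each group has its own *position* $\kappa\in\{1,\dots,L\}$ and *pointer* $\pi\in\{0,\dots,L-1\}$. Its $k$th entry is

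$$W\gamma-5L+k\ \text{ if }k<\kappa,\qquad W\gamma+\pi\ \text{ if }k=\kappa,\qquad W\gamma+4L+k\ \text{ if }k>\kappa.$$

The entries are increasing and less than $WL$ in absolute value. Let $\tilde\Theta=\{W\gamma\mid 0\le\gamma<L\}$. Stage $j$ has two components,

$$g_j(w)=W^{1-4j}\psi_{\Theta_j}(W^{2j-1}w),\qquad \tilde g_j(w)=W^{1-4j}\psi_{\tilde\Theta}(W^{2j-1}w).$$

We couple their arguments $w_j,\tilde w_j$ and subgradients $y_j,\tilde y_j$ by

$$\begin{aligned}w_j&=(y_{j-1}-\tilde y_{j-1})-(y_{j+1}+\tilde y_{j+1}),\\ \tilde w_j&=(y_{j-1}-\tilde y_{j-1})+(y_{j+1}+\tilde y_{j+1}),\end{aligned}\tag{5.4}$$

where terms of index $0$ or $s+1$ are zero.

This system is skew-symmetric and joins only stages of opposite parity. It thus reads $w_{\rm odd}=By_{\rm even}$ and $w_{\rm even}=-B'y_{\rm odd}$, for a matrix $B$. As primal components we take the functions of the odd stages and the conjugates of those of the even stages, and we let $S=\{(Bu,u)\}$. With $x=(w_{\rm odd},y_{\rm even})$ and $\lambda=(y_{\rm odd},w_{\rm even})$, Eq. (5.4) says that $x\in S$ and $\lambda\in S^\perp$.

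Let $\gamma_1=0$, and let $\gamma_{j+1}$ be the pointer of group $\gamma_j$ in $\Theta_j$. We claim that every optimal pair satisfies

$$y_j=W^{-2j}(W\gamma_j+\gamma_{j+1}),\qquad \tilde y_j=W^{-2j}\,W\gamma_j.\tag{5.5}$$

Any subgradients satisfy $W^{2j-1}|y_{j+1}+\tilde y_{j+1}|\le2L/W^2\le1$. By induction on $j$ and (5.4), both scaled arguments of stage $j$ lie within $1$ of $W\gamma_j$. The nearest entries are then $W\gamma_j+\gamma_{j+1}$ and $W\gamma_j$, which proves (5.5). The same calculation shows that (5.4) and (5.5) define an optimal pair. It is unique, and it determines $\gamma_{s+1}$.

Let $h=\lfloor\log_{q+1}L\rfloor$. An adversary devotes $h$ rounds to each stage in turn. When the rounds of stage $j$ begin, group $\gamma_j$ of $\Theta_j$ is unread. Any other group is fixed arbitrarily when first read.

Within group $\gamma_j$, the adversary keeps an interval $J$ of unread candidates for $\kappa$, initially $\{1,\dots,L\}$. In each round it retains the largest subinterval avoided by the reads, and answers accordingly. This divides $|J|+1$ by at most $q+1$, so $J$ is nonempty after $h$ rounds, and the pointer is still unread. If $j<s$, the adversary then fixes $\kappa\in J$ and points to an unread group of $\Theta_{j+1}$. Such a group exists, since at most $qsh<L$ entries of that table have been read.

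After $sh$ rounds, every value of $\gamma_{s+1}$ is consistent with the answers given. **Q.E.D.**

## 6. SPECIAL CASES

### 6.1 Dantzig-Wolfe and Lagrangian Relaxation

Consider the relaxation

$$\begin{aligned}&\text{minimize}\quad\sum_{i=1}^mc_i'z_i\\ &\text{subject to}\quad\sum_{i=1}^mA_iz_i\le b,\qquad z_i\in\mathrm{conv}(Z_i),\quad i=1,\dots,m.\end{aligned}\tag{6.1}$$

Each $Z_i$ is a nonempty set of integer vectors in $[-\Delta,\Delta]^p$, where $\Delta$ is a positive integer. It is accessed through a deterministic oracle that maximizes a given integer linear function over $Z_i$. Matchings and common independent sets of two matroids are examples. The data $A_i$, $b$, $c_i$ and the number of linking constraints are arbitrary.

We assume that $\mathrm{rank}(A_i)\le d$ for all $i$. This holds, for instance, if each block appears in at most $d$ linking constraints. The results of [NPT92] and [CEH21] bound the total number of linking constraints instead. The oracle need not be an affine algorithm.

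**Proposition 6.1: (Blocks of Bounded Rank)** For fixed $d$, one can find an optimal solution and optimal multipliers of problem (6.1), or detect infeasibility, using arithmetic operations, oracle calls, and explicit linear programs. Their number, the dimensions of the programs, and the encoding lengths of the oracle queries are polynomial in $m$, $p$, $\log\Delta$, and the number of linking constraints.

**Proof:** Factor $A_i=B_iC_i$, where $C_i$ has $d$ rows, and let

$$f_i(x_i)=\min\{c_i'z\mid z\in\mathrm{conv}(Z_i),\ C_iz=x_i\},\qquad f_i^\star(w)=\max_{z\in Z_i}\,(C_i'w-c_i)'z.$$

Let $f_0$ be the indicator function of $\{x_0\le b\}$, and let $S$ be defined by $x_0=\sum_iB_ix_i$. This is a problem of the form (1.1), whose dual variable $\lambda_0$ is the multiplier vector.

We need a differentiation algorithm for $f_i^\star$. For this we verify that the rounding procedure of Frank and Tardos [FrT87] can be carried out as an affine algorithm. Let $\epsilon=1/(5p\Delta)$ and $Q=2^{p^2}\epsilon^{-p}$. Given a rational vector $\alpha\in\Re^p$, the algorithm of [LLL82] finds in polynomial time an integer $q\in[1,Q]$ and an integer vector $v$ with $\|q\alpha-v\|_\infty\le\epsilon$.

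Start with $u^1=C_i'w-c_i$. Given $u^k\ne0$, find $\mu=\|u^k\|_\infty$ by comparisons. Round $u^k/\mu$ down to a vector $\alpha$ of multiples of $2^{-\beta}$, where $\beta=\lceil\log_2(Q/\epsilon)\rceil$. This is done by bisection, testing the affine quantities $2^\beta u_j^k-\kappa\mu$ for integer constants $\kappa$. Compute $q$ and $v^k$ from the constant vector $\alpha$, and set

$$u^{k+1}=qu^k-\mu v^k.$$

Then $u^{k+1}$ is affine in $w$, and $\|u^{k+1}\|_\infty\le2\epsilon\mu$. It vanishes in each coordinate where $u^k$ equals $0$ or $\pm\mu$. So the process ends within $p$ steps.

Let $e$ be a difference of two points of $Z_i$. We have $q\,e'u^k=\mu\,e'v^k+e'u^{k+1}$ and $|e'u^{k+1}|<\mu$. Hence $e'u^1$ has the sign of the first nonzero integer $e'v^k$, and is zero if there is none. Since $|e'v^k|\le2p\Delta Q$, this is also the sign of $e'\bar u$, where

$$\bar u=\sum_k(2p\Delta Q+1)^{p-k}v^k.$$

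One oracle call on the constant vector $\bar u$ thus gives a maximizer $z$ of $z'u^1$. The function $a(w)=(C_iz)'w-c_i'z$ is an output of type V. The depth and time are polynomial in $p$ and $\log\Delta$, so Prop. 5.1 applies. If the problem is feasible, it gives an optimal pair and the values $t_i=f_i(x_i)$.

To recover $z_i$, feed the point $(x_i,t_i)$ repeatedly to the rule of Prop. 3.2. This sequence is admissible, because the point lies in $\mathrm{epi}(f_i)$. By (3.2) and (3.3), the polynomially many points $z^k\in Z_i$ generated satisfy

$$\max_k\big\{(C_iz^k)'w-c_i'z^k\big\}\ge x_i'w-t_i\qquad\text{for all }w.$$

By linear programming duality, some convex combination $z_i$ of them has $C_iz_i=x_i$ and $c_i'z_i\le t_i$. One more linear program finds it. **Q.E.D.**

### 6.2 Network Optimization and Monotropic Programming

The approximate problems of Section 5.2 have the same subspace as the original, so specialized algorithms apply to them. We use two known results.

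(i) Minimum cost flow problems are solvable in strongly polynomial time when the costs are linear [Tar85] or separable convex quadratic [Veg16].

(ii) Let $A$ be an integer matrix. A linear cost [Tar86] or a separable convex quadratic cost ([CLM26], Theorem 1.1) can be minimized subject to $Ax=b$, $x\ge0$, with a number of operations polynomial in the encoding length of $A$ alone. The algorithms return primal and dual solutions, or detect infeasibility or unboundedness, and intermediate numbers have polynomial length.

**Proposition 6.2: (Implicit Separable Costs)** Let all components be scalar and satisfy assumptions (a) and (b) of Section 5.2.

(a) If $S$ is the circulation subspace of a graph, then an optimal pair can be found, or shown not to exist, in strongly polynomial time.

(b) If $S$ is the nullspace of an integer matrix $A$, the same can be done with a number of operations polynomial in $\tau$ and the encoding length of $A$.

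**Proof:** By the remark after Prop. 5.2, the first approximate problem decides whether an optimal pair exists. If one does, there are at most $1+2m\tau$ iterations. At iteration $k$, each approximate component has $O(k)$ linear or quadratic pieces. Introduce one variable per piece, restricted to an interval. This replaces an arc by parallel arcs, or a column of $A$ by copies, so (i) or (ii) applies. In a network, a dual solution is obtained from an optimal flow by a shortest path computation. The splitting points are roots of tested functions and do not involve the iterates, so encoding lengths remain polynomial. **Q.E.D.**

For example, a flow problem with $m$ arcs, each having a sorted table of $K$ pieces, is solved exactly in a number of operations polynomial in $m$ and $\log K$, whatever the break points and slopes. The proposition also applies when each arc cost is the value function of a polynomially solvable $0$-$1$ problem, convexified, with one side constraint. This is the case $d=1$ of the functions $f_i$ in the proof of Prop. 6.1.

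## 7. CONCLUSIONS

With a suitable enlargement step, the number of iterations needed to solve a polyhedral extended monotropic program exactly is bounded by a sum over its components, independently of how they are coupled. As a result, parametric search applies in any total dimension, provided the components have bounded dimension and are given by affine algorithms. Primal and dual differentiation may be mixed freely.

The scalar method is simple and preserves the structure of the problem. The general method is a theoretical one: the degree of its polynomial bound grows quickly with $d$, and we have not tried to minimize it. Two questions remain open here. One is whether Prop. 5.1 extends to piecewise quadratic components of dimension two or more. The other is whether the rank condition of Prop. 6.1 can be removed.
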